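# Auto-tuning distributed kernel regression with error bounds that hold for every data set

Claude

*Autonomous unpublished manuscript*

*Abstract*—We bound the distance between a distributed kernel regression estimate and the centralized one. The bounds are two-sided, computable by the network, and valid for every Mercer kernel and every data set once the dimension of the messages passes a computable threshold. They replace an inequality of Varagnolo, Pillonetto and Schenato, which we show can fail by an arbitrary factor, and they yield tuning rules with oracle guarantees. We also determine the communication cost of such certainty. Assume random locations, symmetric noise with bounded kurtosis, eigenvalues of order $e^{-\beta}$ in their index $e$, eigenfunctions whose squares are bounded on average, and a tree of $S$ sensors with bounded degree. Then certifying a small accuracy $\alpha\ge S^{1-\beta}$ takes $(S/\alpha)^{1/\beta}$ measurement-dependent bits per link, up to a factor $O(\log^2S)$. The lower bound allows any number of rounds.

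*Index Terms*—distributed regression, distributed calibration, a-posteriori bounds, regularization networks, communication complexity

## I. INTRODUCTION

A sensor network that tunes its own estimator needs a way to judge the result. A natural reference is the estimate that a fusion center would compute from all the data. The sensors never see this reference, so they must bound their distance from it.

We call such a bound *sure* if it holds for every data set. A sure bound survives an unplanned deployment of the sensors or a wrong noise model. We study how small a sure bound can be for a given amount of communication.

*Literature review:* Varagnolo, Pillonetto and Schenato [1] tune a consensus-based estimator by minimizing a surrogate for a bound of this kind, their Proposition 3. That bound involves matrices unknown to the sensors, and the tuning algorithm replaces them with simulated ones. Monte Carlo assessments also appear in [2]. The later work [3] proves a-priori probabilistic bounds on the risk and tunes by Stein's unbiased risk estimate. The guarantees for iterative and adaptive distributed kernel ridge regression in [4], [5] are also statistical. In centralized settings, the error of a low-rank approximation has been bounded through the norm or the trace of the neglected kernel matrix [6], [7].

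Lower bounds under bit constraints are known for the minimax risk [8], [9] and for solving regression problems on worst-case inputs [10]. Ours concerns the value that a sure bound must take on *typical* inputs.

We borrow several tools: deterministic sparsification [11], [12], merge-and-reduce [13] (see [14] for a randomized kernel version), and preconditioning with a subsample [15]. The lower bound starts from the rectangle property of communication protocols [16]. Its use of sums of sets is related to the one-round argument of [17].

*Statement of contributions:*

- We give a counterexample to the bound on the distance from the centralized estimate in [1, Prop. 3] (Remark 3).
- We replace it with computable sure bounds, from above and below, that hold simultaneously for all values of the tuning parameters (Theorem 7). When the network size is known, tuning is optimal up to the computed width of the interval. Otherwise the benchmark is the worst case over the admissible sizes.
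- Under Assumptions 2 and 9, we bound from below every sure bound computed on a tree of bounded degree or through finite-precision averages (Theorem 10).
- Under the same assumptions and polynomial eigenvalue decay, the two results match up to logarithms (Corollary 11). The exponent $1/(\beta-1/2)$ required by the rule of [1] becomes $1/\beta$, which is optimal.

Our procedure uses a polylogarithmic number of consensus steps, against two in [1]. To reach the best width for general kernels it also passes some input locations along a spanning tree. For Sobolev kernels, averages suffice.

*Organization of the manuscript:* Secs. II–IV introduce the setting, the estimators and the earlier bound. Sec. V states the results, Sec. VI works out examples, and Sec. VII lists open questions. Proofs are in the appendix.

## II. REGRESSION FRAMEWORK

Let $\mathcal X\subset\mathbb R^d$ be compact, and let $\mu$ be a known probability measure with support $\mathcal X$. Each of $S$ sensors in a connected network holds one pair $(x_i,y_i)\in\mathcal X\times\mathbb R$. The validity of our bounds needs only the following.

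**Assumption 1** The sensors know integers $1\le S_{\min}\le S\le S_{\max}$ and a positive number $Y\ge\max_i|y_i|$.

The number $Y$ serves only to fix the word length. To discuss typical data we use a stochastic model.

**Assumption 2** The graph does not depend on the data, and
$$y_i=f_\mu(x_i)+\nu_i,\qquad i=1,\dots,S,\tag{1}$$
where $f_\mu$ is bounded and the $x_i$ are i.i.d. with law $\mu$. The $\nu_i$ are i.i.d., symmetric and independent of the locations, with $\mathbb E\nu_i^2=\sigma^2>0$ and $\mathbb E\nu_i^4\le3\sigma^4$.

This includes Gaussian noise. Local arithmetic is exact, and an average consensus returns the exact average of the submitted numbers. Messages that depend only on the locations are called *off-line* and are counted in real numbers. All other messages are *on-line* and are counted in bits.

## III. CENTRALIZED REGRESSION

Let $K$ be a Mercer kernel with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$, eigenfunctions $\phi_e$ orthonormal in $\mathcal L^2(\mu)$, and reproducing kernel Hilbert space $\mathcal H_K$. Let $\gamma>0$ be the regularization parameter. Rescaling $K$ and $\gamma$ together, we assume $K(x,x)\le1$.

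Write $K_x=K(x,\cdot)$. Let $P_n$ be the orthogonal projection of $\mathcal H_K$ onto $\mathcal H_K^n=\operatorname{span}\{\phi_e:e\le n,\ \lambda_e>0\}$. The norm $\|\cdot\|_2$ of $\mathcal L^2(\mu)$ equals the Euclidean norm of the eigenfunction coefficients, which is the norm used in [1].

Give $\mathbb R^S$ the inner product $\langle u,v\rangle_S=\frac1S\sum_iu_iv_i$. Define operators on $\mathcal H_K$ by
$$Cf=(f(x_i))_{i=1}^S,\qquad T=C^*C=\frac1S\sum_iK_{x_i}\otimes K_{x_i},\qquad L\phi_e=\lambda_e\phi_e .$$
Then $\langle f,Lf\rangle_K=\|f\|_2^2$, and $T$ and $L$ have norm at most one. For $\rho>0$ the cost
$$Q_\rho(f)=\|y-Cf\|_S^2+\rho\|f\|_K^2\tag{2}$$
is minimized by
$$f_{c,\rho}=(T+\rho)^{-1}C^*y.\tag{3}$$
The centralized estimate is $f_c=f_{c,\gamma/S}$.

## IV. DISTRIBUTED REGRESSION

### A. The estimator

Given a guess $S_g$ of $S$ and a number $E$ of eigenfunctions, the estimator of [1] is
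$$f_d(S_g,E)=\sum_{e=1}^E\frac{\lambda_e}{\lambda_e+\gamma/S_g}\Big(\frac1S\sum_{i=1}^S\phi_e(x_i)y_i\Big)\phi_e.\tag{4}$$
It needs one consensus on $E$ numbers. The ideal tuning minimizes $\|f_d(S_g,E)-f_c\|_2$.

### B. The earlier bound

Let $f_r$ minimize $Q_{\gamma/S}$ over $\mathcal H_K^E$. Inequality (27) of [1, Prop. 3] reads
$$\|f_d-f_c\|_2\le(\gamma_bS_{\max}+1)\|f_d-f_r\|_2+\gamma_a\sum_{i=1}^S|y_i-f_d(x_i)|.\tag{5}$$
Here $\gamma_a=\gamma^{-1}\sup_x(\sum_{e>E}\lambda_e^2\phi_e(x)^2)^{1/2}$, and $\gamma_b$ is a similar constant.

**Remark 3** Inequality (5) is false, even if its right side is multiplied by a universal constant. Take $\mathcal X=[-1,1]$, a symmetric $\mu$ with variance $v$, $K(x,x')=(1+xx')/2$ and $\gamma=1/2$. The eigenpairs are $(1/2,\,1)$ and $(v/2,\,x/\sqrt v)$.

Let $S=S_g=E=1$ and $x_1=y_1=1$. Then $f_d=f_r=1/2$, $f_c(x)=(1+x)/3$ and $\gamma_a=\sqrt v$. The two sides of (5) are $\sqrt{1/36+v/9}$ and $\sqrt v/2$, and their ratio diverges as $v\to0$.

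The faulty step is from (54) to (55) in [1]: the ordering $A\succeq A'\succ0$ does not imply $\|A^{-1}u\|\le\|A'^{-1}u\|$. A correct bound of this type has to account for how well the locations cover $\mu$.

## V. AUTOTUNING PROCEDURES

### A. Summarizing the Input Locations

The sensors first agree on a coarse but guaranteed description of $T$.

**Definition 4** A *bracket of order $n$* is a finite-rank operator $\hat T\succeq0$ together with a number $\theta\ge\lambda_{n+1}$ such that
$$\tfrac13(\hat T+\theta)\preceq T+\theta\preceq3(\hat T+\theta).\tag{6}$$
We set $V=\operatorname{ran}\hat T+\mathcal H_K^n$ and $m=\dim V$. We write $P$ for the orthogonal projection of $\mathcal H_K$ onto $V$.

Relation (6) remains true when $\theta$ is increased. Put
$$k_n(x)=K(x,x)-\sum_{e\le n}\lambda_e\phi_e(x)^2,\qquad \tau_n=\frac1S\sum_ik_n(x_i).$$

**Proposition 5** For arbitrary locations, each of the following deterministic off-line procedures gives all sensors a bracket of order $n$ with $m=O(n)$ and $\theta=\max\{\lambda_{n+1},t\}$.

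(a) For any kernel, one pass up and down a rooted spanning tree gives $t=\tau_n/n$. Each link carries $O(n\log^3(2S_{\max}))$ weighted locations. The same pass counts $S$.

(b) Let $\mathcal X=[0,1]^d$, let $\mathcal H_K$ embed continuously in the Sobolev space $H^s$ with $s>d/2$, and let $n$ be a $d$-th power. Divide $\mathcal X$ into $n$ equal cubes, and let $p_{\max}$ be the largest fraction of sensors in one cube. One consensus on $O(n)$ numbers gives $t=c_K\,n^{1-2s/d}p_{\max}$. Here the constants depend only on $s$, $d$ and the norm of the embedding.

(c) For any kernel, one consensus on $n(n+1)/2+1$ numbers gives $t=\tau_n$.

In all three cases $\theta\to0$ as $n\to\infty$. The sensors can therefore always reach $\theta\le\gamma/S_{\max}$.

### B. Calibration of the Regularization Parameter

Let $f_{V,\rho}$ minimize $Q_\rho$ over $V$, and let $R_\rho=\|y-Cf_{V,\rho}\|_S\le\|y\|_S$. Define
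$$\chi_\rho^2=\sup_{f\in\mathcal H_K\setminus0}\frac{\|f\|_2^2}{\langle f,(T+\rho)f\rangle_K},\qquad
\hat\chi_\rho^2=3+3\max_{f\in V\setminus0}\frac{\|f\|_2^2}{\langle f,(\hat T+\rho)f\rangle_K}.\tag{7}$$
The first number measures how well the locations cover $\mu$. For enough i.i.d. locations, $\chi_\rho^2\le2$ with high probability (Lemma 12). The second is a substitute that each sensor obtains from an $m$-dimensional eigenvalue problem.

**Proposition 6** For every data set, every bracket and every positive $\rho\ge\theta$,
$$\|f_{c,\rho}-f_{V,\rho}\|_2\le\Delta_\rho:=2(1+\hat\chi_\rho)\,\frac\theta\rho\,R_\rho.\tag{8}$$
Moreover, $\chi_\rho^2\le\hat\chi_\rho^2\le3+9\chi_\rho^2$.

The bracket also serves as a preconditioner for computing $f_{V,\rho}$. Algorithm 1 does this for all $\rho$ in
$$\mathcal R=\{\gamma/S':S'=S_{\min},\dots,S_{\max}\}.$$
For a tolerance $\eta>0$, put
$$\ell=\log(2+m+S_{\max}+\gamma+\gamma^{-1}+Y/\eta),\qquad J=\lceil c_0\ell\rceil,\qquad\zeta=\exp(-c_0\ell),$$
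where $c_0$ is a sufficiently large absolute constant.

---

**Algorithm 1** Distributed computation of sure bounds

*Off-line work:* compute a bracket with $\theta\le\gamma/S_{\max}$ and a common orthonormal basis of $V$.

*On-line work:* every submitted coordinate is rounded to a multiple of $\zeta$, with measurements expressed in units of $Y$.

1. (distributed step) Average $y_i^2$ and $y_iPK_{x_i}$ to approximate $\|y\|_S^2$ and $z=PC^*y$.

2. (distributed step) For each $\rho_0=2^{-k}\gamma/S_{\min}\ge\gamma/S_{\max}$, $k=0,1,\dots$, set $w_{-1}=z/\rho_0$. For $j=0,\dots,J-1$, let $w_j$ be the result of $J$ iterations, started from $u=0$, of
$$u\leftarrow u+\tfrac35(\hat T+\rho_0)^{-1}\Big(\rho_0w_{j-1}-\rho_0u-\frac1S\sum_iu(x_i)PK_{x_i}\Big).\tag{9}$$
If $S_{\min}=S_{\max}$, only $w_0$ is needed.

3. (local step) For $\rho\in\mathcal R$, take the $\rho_0$ with $\rho_0/2<\rho\le\rho_0$, and set $\tilde f_\rho=\sum_{j=0}^{J-1}(1-\rho/\rho_0)^jw_j$.

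4. (local step) With $\eta_\rho=\eta/(4+4\hat\chi_\rho)$ and the values from step 1, set
$$\tilde R_\rho^2=\|y\|_S^2-\langle z+\rho\tilde f_\rho,\tilde f_\rho\rangle_K+\frac{\eta_\rho^2}2,\qquad
\varepsilon_\rho=2(1+\hat\chi_\rho)\frac\theta\rho\tilde R_\rho+\frac\eta2.\tag{10}$$

---

For any $g\in\mathcal L^2(\mu)$, each sensor can now evaluate
$$\mathcal B^-(g)=\min_{\rho\in\mathcal R}\big(\|g-\tilde f_\rho\|_2-\varepsilon_\rho\big),\qquad
\mathcal B^+(g)=\max_{\rho\in\mathcal R}\big(\|g-\tilde f_\rho\|_2+\varepsilon_\rho\big).\tag{11}$$
Let $\bar\varepsilon=\max_{\rho\in\mathcal R}\varepsilon_\rho$ and $D(g)=\max_{\rho\in\mathcal R}\|g-f_{c,\rho}\|_2$. When $S$ is known, $D(g)=\|g-f_c\|_2$ and $\mathcal B^+-\mathcal B^-=2\bar\varepsilon$.

**Theorem 7** Consider any Mercer kernel, any data set satisfying Assumption 1, and any bracket with $\theta\le\gamma/S_{\max}$. Then
$$\|\tilde f_\rho-f_{c,\rho}\|_2\le\varepsilon_\rho\le\Delta_\rho+\eta\qquad(\rho\in\mathcal R),\tag{12}$$
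and, for all $g\in\mathcal L^2(\mu)$,
$$\mathcal B^-(g)\le\|g-f_c\|_2\le\mathcal B^+(g)\le D(g)+2\bar\varepsilon.\tag{13}$$
If $S_g^*$ minimizes $\mathcal B^+(f_d(S_g,E))$ over any set of candidates, then
$$\|f_d(S_g^*,E)-f_c\|_2\le\inf_{S_g}D(f_d(S_g,E))+2\bar\varepsilon,\tag{14}$$
with the infimum taken over the same set.

The on-line work takes $O(\ell)$ consensus steps if $S$ is known, and $O(\ell^2\log(2S_{\max}/S_{\min}))$ otherwise. Each step averages at most $m+1$ integers whose partial sums have $O(\ell)$ bits.

In contrast to (5), the distance enters the upper estimate in (13) with coefficient one. The communication does not depend on the number of candidates. Since $g$ is arbitrary, (13) also covers rounded versions of (4).

**Remark 8** Some maximum over network sizes is unavoidable if all sensors run the same deterministic program and interact only through averages. Replacing each sensor by $k$ copies changes no average. Hence a sure upper bound must dominate $\|g-f_{c,\gamma/(kS)}\|_2$ whenever $kS\le S_{\max}$.

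### C. Calibration of the Number of Eigenfunctions

Given a target accuracy $\alpha$, let $E^*$ be the least $E\le n$ for which some candidate $S_g$ satisfies $\mathcal B^+(f_d(S_g,E))\le\alpha$. This needs no further communication, because the averages in (4) are the numbers $\langle z,\phi_e\rangle_K$.

By (13), the selected estimate is within $\alpha$ of $f_c$. Also, $E^*$ exists and is at most $E$ whenever some candidate with $E\le n$ eigenfunctions has $D\le\alpha-2\bar\varepsilon$. This addresses the on-line choice of a minimal $E$, posed as future work in [1, Sec. VII].

### D. Communication Needed by a Sure Bound

We now allow any synchronous message-passing protocol with finitely many rounds. The graph, all locations and a random seed independent of the data are public, so off-line messages are free. A sensor's messages may be arbitrary measurable functions of this information, its own measurement and its received messages.

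The protocol *uses $B$ bits per link* if, for each value of the public information, the complete history of each link takes at most $2^B$ values. A designated sensor outputs an estimate $\hat f$ and a number $\hat{\mathcal B}\in[0,\infty]$. The protocol is *certifying* if $\|\hat f-f_c\|_2\le\hat{\mathcal B}$ almost surely under Assumption 2. Every sure bound meets this requirement.

**Assumption 9** All eigenvalues are positive, and $\sum_{e\le n}\phi_e(x)^2\le Mn$ for some $M\ge1$ and all $x$ and $n$.

This is implied by the uniform bound on the eigenfunctions assumed in [3]. Let $N(\rho)=\sum_e\lambda_e/(\lambda_e+\rho)$ be the effective dimension.

**Theorem 10** Let Assumptions 2 and 9 hold, and let $\delta\in(0,1)$. There are $c_1\ge1$ and $c_2>0$, depending only on $M$ and $\delta$, with the following property. Let the network be a tree with degrees at most $\kappa$, where $\kappa\ge2$. Suppose that $B\ge1$ and
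$$\rho=\gamma/S\le\lambda_1,\qquad S\ge c_1N(\rho)\log(2+N(\rho)),\qquad n:=\lceil c_1\kappa B\rceil\le S/2.$$
Then every certifying protocol that uses $B$ bits per link satisfies
$$\mathbb P\Big(\hat{\mathcal B}\ge c_2\,\sigma\,\frac{\lambda_n}{\lambda_n+\rho}\Big)\ge1-\delta.\tag{15}$$

The theorem also covers averaging protocols on any graph. Suppose the sensors interact on-line only through averages of integers, and the word lengths needed for the partial sums total $B$ bits. The same outputs can be produced on a path with $2B$ bits per link. Thus (15) holds with $n=\lceil4c_1B\rceil$, provided $n\le S/2$.

**Corollary 11** Let Assumptions 2 and 9 hold, with $\lambda_n\asymp n^{-\beta}$ and $\beta>1$. Fix $K,\mu,f_\mu,\sigma,\gamma,\kappa$ and $\delta\in(0,1/2)$. For a tree of $S$ sensors with degrees at most $\kappa$, let $B^*$ be the least number of bits per link of a certifying protocol with $\mathbb P(\hat{\mathcal B}\le\alpha)\ge1-\delta$. There are constants $\alpha_0,c,c'>0$ such that, for all large $S$ and $S^{1-\beta}\le\alpha\le\alpha_0$,
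$$c\,(S/\alpha)^{1/\beta}\le B^*\le c'(S/\alpha)^{1/\beta}\log^2S.\tag{16}$$
Algorithm 1 with bracket (a) attains the upper bound. It does not need public locations, and its off-line traffic is $O((S/\alpha)^{1/\beta}\log^3S)$ weighted locations per link.

## VI. EXAMPLES

*Comparison with the earlier rule:* Algorithm 2 of [1] targets a truncation error $\alpha$ by requiring $3\sigma S_{\max}\gamma_a\le\alpha$. Integrating over $\mu$ gives $\gamma^2\gamma_a^2\ge\sum_{e>E}\lambda_e^2$. If $\lambda_n\asymp n^{-\beta}$, this rule needs $E\gtrsim(S/\alpha)^{1/(\beta-1/2)}$, which is polynomially more than (16).

*The spline kernel:* let $K(x,x')=\min(x,x')$ with $\mu$ uniform on $[0,1]$. Then $\phi_e(x)=\sqrt2\sin((e-\frac12)\pi x)$, $M=2$, $\beta=2$ and $N(\gamma/S)\asymp S^{1/2}$. At the statistical scale $\alpha\asymp\sqrt{N/S}\asymp S^{-1/4}$, the rule of [1] needs at least order $S^{5/6}$ numbers. By (16), $S^{5/8}$ bits are necessary and sufficient up to logarithms. Certainty thus costs polynomially more than the effective dimension.

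*Sobolev and Matérn kernels:* let $\mathcal H_K=H^s([0,1]^d)$ with an equivalent norm and $s>d/2$. Let $\mu$ have a density bounded above and away from zero. Then $\lambda_n\asymp n^{-2s/d}$. For $f\in\mathcal H_K^n$, the Gagliardo–Nirenberg inequality gives
$$\|f\|_\infty^2\lesssim\|f\|_2^{2-d/s}\|f\|_K^{d/s}\le\lambda_n^{-d/(2s)}\|f\|_2^2\lesssim n\|f\|_2^2,$$
which is equivalent to Assumption 9.

For i.i.d. locations and $n\log n=o(S)$, Chernoff's bound gives $p_{\max}=O(1/n)$ with probability tending to one. Bracket (b) then has $\theta=O(\lambda_n)$. In this range, and for known $S$, average consensus alone attains the exponent in (16).

## VII. CONCLUSIONS

A guaranteed coarse summary of the locations allows the sensors to enclose their distance from the centralized estimate on every data set, and to tune both parameters against that enclosure. Under the assumptions of Corollary 11, no protocol improves the on-line communication by more than a factor $O(\log^2S)$.

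Closing this logarithmic gap remains open. So does a matching lower bound for exponentially decaying spectra, such as that of the Gaussian kernel, to which Theorem 7 applies but Corollary 11 does not.

## APPENDIX

**Proof of Prop. 5.** Suppose that a map $\hat C:\mathcal H_K\to\mathbb R^S$ satisfies $\|C-\hat C\|^2\le t$, and put $\hat T=\hat C^*\hat C$. Then $T\preceq2\hat T+2t$ and $\hat T\preceq2T+2t$. This gives (6) for all $\theta\ge t$.

*(c)* Take $\hat C=CP_n$. Then $\|C-\hat C\|^2\le\operatorname{tr}((I-P_n)T)=\tau_n$. The operator $\hat T$ is determined by the averages of $\phi_e(x_i)\phi_{e'}(x_i)$ for $e\le e'\le n$.

*(b)* On each cube $Q$, let $\Pi f$ be the Lagrange interpolant of $f$ of total degree at most $q=\lceil s\rceil-1$, at a scaled copy of a fixed unisolvent set. Sobolev embedding, the Bramble–Hilbert lemma (see [18] for fractional $s$) and scaling give
$$\sup_Q|f-\Pi f|^2\le c_{s,d}\,n^{1-2s/d}|f|_{H^s(Q)}^2 .$$
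The squared seminorms on the cubes sum to at most $|f|^2_{H^s(\mathcal X)}$. Hence $\hat Cf=(\Pi f(x_i))_i$ satisfies $\|C-\hat C\|^2\le c_Kn^{1-2s/d}p_{\max}$. The operator $\hat T$ has rank $O(n)$. Both $\hat T$ and $p_{\max}$ are determined by the averages of $1_Q(x_i)$ times the monomials of degree at most $2q$.

*(a)* We use the following theorem of Cohen, Nelson and Woodruff [12, Sec. 4]. Let $v_j$ be finitely many vectors, $\Sigma=\sum_jv_j\otimes v_j$, $k\ge1$ and $0<\epsilon<1/2$. A deterministic algorithm finds weights $\pi_j\ge0$, only $O(k/\epsilon^2)$ of them nonzero, such that
$$\Big\|\sum_j\pi_jv_j\otimes v_j-\Sigma\Big\|\le\epsilon\Big(\|\Sigma\|+\frac{\operatorname{tr}\Sigma}k\Big).\tag{17}$$

For a list $W$ of locations $z_j$ with weights $w_j>0$, put
$$T_W=\sum_jw_jK_{z_j}\otimes K_{z_j},\qquad t_W=\frac1n\sum_jw_jk_n(z_j).$$
Both quantities are additive under concatenation of lists. We claim that $W$ can be reduced to a list $W'$ of $O(n/\epsilon^2)$ entries with
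$$(1-\epsilon)(T_W+t_W)\preceq T_{W'}+t_{W'}\preceq(1+\epsilon)(T_W+t_W),\qquad|t_{W'}-t_W|\le\epsilon t_W.\tag{18}$$

If $t_W>0$, take
$$v_j=\sqrt{w_j}\,\Big((T_W+t_W)^{-1/2}K_{z_j},\ \sqrt{k_n(z_j)/(nt_W)}\Big)\in\mathcal H_K\oplus\mathbb R.$$
The two diagonal blocks of $\Sigma\succeq0$ have norm at most one, so $\|\Sigma\|\le2$. By Ky Fan's principle, the eigenvalues of $T_W$ beyond the $n$-th sum to at most $\operatorname{tr}((I-P_n)T_W)=nt_W$. Therefore $\operatorname{tr}\Sigma\le2n+1$.

Apply (17) with $k=2n+1$ and accuracy $\epsilon/6$. The error is at most $\epsilon/2$ in each diagonal block, which proves (18). If $t_W=0$, all $K_{z_j}$ lie in $\mathcal H_K^n$. In that case we omit the last coordinate and use the pseudoinverse.

Set $h=\lceil\log_2(2S_{\max})\rceil$ and $\epsilon=1/(4h)$. Each sensor creates a list of level zero, containing its location with weight one, and receives its children's lists. While it holds two lists of equal level, it concatenates them and reduces the result to one list of the next level. It then forwards its lists, together with the size of its subtree and the sum of $k_n(x_i)$ over that subtree.

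A list of level $j$ represents $2^j$ sensors. Hence each link carries at most $h$ lists of $O(nh^2)$ entries.

The root concatenates its lists, reduces once more with $\epsilon=1/10$, and divides the weights by $S$. It broadcasts $S$, $t$ and the resulting list of $O(n)$ entries, whose associated quantities we call $\hat T$ and $\hat t$. We have
$$0.9\Big(1-\frac1{4h}\Big)^h\ge\frac23,\qquad1.1\Big(1+\frac1{4h}\Big)^h\le\frac32.$$
By induction on the level, $\hat T+\hat t$ and $\hat t$ lie between $2/3$ and $3/2$ times $T+t$ and $t$, respectively. Thus $\hat T+t$ lies between $4/9$ and $9/4$ times $T+t$, which gives (6). ∎

**Proof of Prop. 6.** If $g\in V^\perp$, then $\hat Tg=0$ and $P_ng=0$. By (6) and $\theta\ge\lambda_{n+1}$,
$$\|Cg\|_S^2\le2\theta\|g\|_K^2,\qquad\|g\|_2^2\le\theta\|g\|_K^2.\tag{19}$$

Let $a^2$ be the maximum in (7). For every $f\in\mathcal H_K$,
$$\begin{aligned}\|f\|_2&\le a\langle Pf,(\hat T+\rho)Pf\rangle_K^{1/2}+\sqrt\rho\,\|(I-P)f\|_K\\&\le\sqrt{a^2+1}\,\langle f,(\hat T+\rho)f\rangle_K^{1/2}\le\hat\chi_\rho\langle f,(T+\rho)f\rangle_K^{1/2}.\end{aligned}$$
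So $\chi_\rho\le\hat\chi_\rho$. Relation (6) also gives $a^2\le3\chi_\rho^2$, and hence $\hat\chi_\rho^2\le3+9\chi_\rho^2$.

Put $r=y-Cf_{V,\rho}$ and $v=\rho^{-1}(I-P)C^*r$. The normal equation on $V$ is $PC^*r=\rho f_{V,\rho}$. Consequently
$$(T+\rho)(f_{c,\rho}-f_{V,\rho})=C^*r-\rho f_{V,\rho}=\rho v.$$
It follows that $f_{c,\rho}-f_{V,\rho}=v-w$, where $w=(T+\rho)^{-1}Tv$.

By (19) and duality, $\|v\|_K\le\sqrt{2\theta}R_\rho/\rho$. Applying (19) to $v$ gives
$$\|v\|_2\le\sqrt2\,\theta R_\rho/\rho,\qquad\|Cv\|_S\le2\theta R_\rho/\rho.$$
Finally,
$$\langle w,(T+\rho)w\rangle_K=\langle Cw,Cv\rangle_S\le\langle w,(T+\rho)w\rangle_K^{1/2}\|Cv\|_S,$$
so $\|w\|_2\le\hat\chi_\rho\|Cv\|_S$. The triangle inequality yields (8). ∎

**Proof of Theorem 7.** By homogeneity take $Y=1$. Let $A$ be the restriction of $PT$ to $V$, and put $W=\rho_0(A+\rho_0)^{-1}$. Then $\|W\|\le1$ and $\|z\|_K\le1$. For $\rho_0/2<\rho\le\rho_0$,
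$$f_{V,\rho}=(A+\rho)^{-1}z=\sum_{j\ge0}(1-\rho/\rho_0)^j\,W^{j+1}z/\rho_0.\tag{20}$$

Let $G$ be the restriction of $\hat T+\rho_0$ to $V$. By (6), $\rho_0\preceq G\preceq3(1+\rho_0)$, and the spectrum of $G^{-1}(A+\rho_0)$ lies in $[1/3,3]$. Without rounding, (9) therefore contracts towards $Ww_{j-1}$ by a factor $4/5$ in the norm $\langle u,Gu\rangle_K^{1/2}$.

Rounding changes each averaged vector by at most $\sqrt m\,\zeta$ in $\|\cdot\|_K$. Summing a geometric series, the $k$-th iterate satisfies
$$\|u_k-Ww_{j-1}\|_K\le(4/5)^k\sqrt{3+3/\rho_0}\;\|w_{j-1}\|_K+3\sqrt m\,\zeta/\rho_0.\tag{21}$$

Let $\zeta_1$ be the right side of (21) for $k=J$ and $\|w_{j-1}\|_K=2/\rho_0$. The numbers $m$, $\rho_0^{\pm1}$, $\rho^{\pm1}$, $\eta^{-1}$ and $\hat\chi_\rho\le\sqrt{3+3/\rho}$ are all at most $\exp(O(\ell))$. Hence $\zeta_1\le\exp(-(c_0/5-O(1))\ell)$, and $(J+1)\zeta_1\le1/\rho_0$ for large $c_0$.

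By induction, $\|w_j-W^{j+1}z/\rho_0\|_K\le(j+2)\zeta_1$ and $\|w_j\|_K\le2/\rho_0$. With (20), this gives
$$\|\tilde f_\rho-f_{V,\rho}\|_K\le6\zeta_1+2^{1-J}/\rho_0.$$

The normal equation implies $R_\rho^2=\|y\|_S^2-\langle z+\rho f_{V,\rho},f_{V,\rho}\rangle_K$. Every factor in this formula has size at most $\exp(O(\ell))$ and is computed with error at most $\exp(-(c_0/5-O(1))\ell)$. So, for a large absolute $c_0$, the computed value of $R_\rho^2$ has error at most $\eta_\rho^2/2$, and $\|\tilde f_\rho-f_{V,\rho}\|_2\le\eta/2$. Thus $R_\rho\le\tilde R_\rho\le R_\rho+\eta_\rho$. Together with Prop. 6 and $\theta\le\rho$, this proves (12).

Since $\gamma/S\in\mathcal R$, the triangle inequality gives (13). Inequality (14) follows by applying (13) at $S_g^*$ and at any other candidate.

By (21), all submitted coordinates have size at most $\exp(O(\ell))$. They are multiples of $\zeta$, so their partial sums need $O(\ell)$ bits. Each $\rho_0$ requires $J^2$ consensus steps, or $J$ when $S$ is known. ∎

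The remaining proofs use two standard facts. First, under Assumption 9, summation by parts gives
$$\sum_eq_e\phi_e(x)^2\le M\sum_eq_e\tag{22}$$
for every nonincreasing summable sequence $q_e\ge0$. The second fact is a concentration bound.

**Lemma 12** Let the locations be i.i.d. with law $\mu$, let Assumption 9 hold, and let $0<\vartheta\le\lambda_1$. Put $H=MN(\vartheta)$. Except with probability $16H\exp(-S/(10H))$,
$$\tfrac12(L+\vartheta)\preceq T+\vartheta\preceq\tfrac32(L+\vartheta).\tag{23}$$

*Proof.* We use the intrinsic Bernstein inequality [19, Thm. 7.3.1]. Let $X_i$ be independent centered symmetric matrices with $\|X_i\|\le H$ and $\sum_i\mathbb EX_i^2\preceq\Sigma$. For $t\ge\|\Sigma\|^{1/2}+H/3$,
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le8\,\frac{\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{t^2/2}{\|\Sigma\|+Ht/3}\Big).$$

Let $v_i=(L+\vartheta)^{-1/2}P_kK_{x_i}$ and $X_i=v_i\otimes v_i-\mathbb E\,v_i\otimes v_i$. By (22), $\|v_i\|_K^2\le H$. We may take $\Sigma=SH\,P_kL(L+\vartheta)^{-1}$, for which $\|\Sigma\|\le SH$ and $\operatorname{tr}\Sigma/\|\Sigma\|\le2H$.

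If $S\ge10H$, choose $t=S/2$ and let $k\to\infty$. Otherwise the stated failure probability exceeds one, since $H\ge1/2$. ∎

**Proof of Theorem 10.** The plan is to change the signs of the noises inside small groups of sensors, without changing any message between groups. The changes in different groups are then aligned so that their effects on $f_c$ add up. Put $\delta_0=\delta/5$ and $p=\sqrt{\delta_0/M}$.

*Step 1: groups.* Root the tree at a leaf. Repeatedly choose a deepest vertex whose remaining subtree has more than $n/\kappa$ vertices, and remove that subtree as a group. Its size is at most $1+(\kappa-1)n/\kappa\le n$. Any leftover vertices form a last group.

At most $\kappa S/n$ links join different groups. Let $U_0$ be the group of the designated sensor, and let $\mathcal I$ be its complement. Then $|\mathcal I|\ge S/2$.

*Step 2: indistinguishable data.* Write $\nu_i=\omega_i|\nu_i|$ with independent uniform signs $\omega_i$. Condition on the locations, the magnitudes $|\nu_i|$ and the seed. Almost surely, the certificate is then valid for all $2^S$ sign vectors.

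Classify the sign vectors by the histories of the links between groups. There are at most $2^{\kappa SB/n}\le2^{S/c_1}$ classes. Each class is a product over the groups. Indeed, give each group its signs from some member of the class. By induction on the rounds, each group receives the same messages as under that member, and so sends the same messages.

Let $\prod_U\mathcal C_U$ be the class of the actual $\omega$. Write $|\mathcal C_U|=2^{|U|}\exp(-b_U)$ and $b=\sum_Ub_U$. Classes of probability below $\delta_02^{-S/c_1}$ have total probability at most $\delta_0$. Hence, except with probability $\delta_0$,
$$b\le S/c_1+\log(1/\delta_0).\tag{24}$$

Call $\omega'$ *admissible* if it belongs to this class and agrees with $\omega$ on $U_0$. An admissible $\omega'$ produces the same output $(\hat f,\hat{\mathcal B})$. Define $u_i=(\omega_i'-\omega_i)|\nu_i|$. The centralized estimate changes by $h=(T+\rho)^{-1}C^*u$, so
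$$\|h\|_2\le2\hat{\mathcal B}.\tag{25}$$

*Step 3: typical locations and magnitudes.* Let $a_i=|\nu_i|(\phi_1(x_i),\dots,\phi_n(x_i))^T$. For $U\ne U_0$, let $A_U$ be the matrix with columns $a_i$, $i\in U$, and let $\Gamma_U=A_U^TA_U$. All sums over groups below omit $U_0$. Put
$$F=\sum_U\operatorname{tr}\Gamma_U,\qquad F_2=\sum_U\operatorname{tr}\Gamma_U^2 .$$

We have $\mathbb E\|a_i\|^2=\sigma^2n$ and $\mathbb E\|a_i\|^4\le3M\sigma^4n^2$. For $i\ne j$, $\mathbb E\langle a_i,a_j\rangle^2=\sigma^4n$. By the inequalities of Chebyshev and Markov, the three bounds
$$F\ge\tfrac12|\mathcal I|\sigma^2n,\qquad F_2\le4|\mathcal I|\sigma^4n^2/p^2,\qquad\|\nu\|_S^2\le\sigma^2/\delta_0\tag{26}$$
fail with probabilities at most $24M/S$, $\delta_0$ and $\delta_0$, respectively.

Set $\vartheta=(p^2/48)^2\rho$. Then $N(\vartheta)\le(48/p^2)^2N(\rho)$. Since $S\ge2c_1$, for large $c_1$ both $24M/S$ and the failure probability of (23) are at most $\delta_0$. Thus (23), (24) and (26) hold together with probability at least $1-\delta$. Fix such an outcome.

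Hölder's inequality, applied to the eigenvalues of all the $\Gamma_U$, gives
$$\sum_U\operatorname{tr}\Gamma_U^{1/2}\ge F^{3/2}F_2^{-1/2}\ge\frac p4\sqrt{F|\mathcal I|}.\tag{27}$$

*Step 4: aligning the changes.* Let $\xi$ be an auxiliary standard Gaussian vector in $\mathbb R^n$. From now on, expectations are over $\xi$ only.

Since $|U|\le n$, we can write $A_U=O_U\Gamma_U^{1/2}$ with $O_U^TO_U=I$. The vector $g_U=O_U^T\xi$ is standard Gaussian. Let $\omega_U'$ be a point of $\mathcal C_U$ nearest to $\operatorname{sign}g_U$ in Hamming distance, and call that distance $d_U$. Together with $\omega'_{U_0}=\omega_{U_0}$, this defines an admissible $\omega'$ for every $\xi$.

The vector $\operatorname{sign}g_U$ is uniform on the cube, and changing one of its signs changes $d_U$ by at most one. The bounded differences inequality [20] gives
$$\exp(-b_U)=\mathbb P(d_U=0)\le\exp\big(-2(\mathbb Ed_U)^2/|U|\big).$$
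Hence $\mathbb Ed_U\le\sqrt{|U|b_U/2}$. Since $\|\omega'_U-\operatorname{sign}g_U\|^2=4d_U$, the Cauchy–Schwarz inequality yields
$$\mathbb E\langle\xi,A_U\omega_U'\rangle=\mathbb E\langle\Gamma_U^{1/2}g_U,\omega'_U\rangle\ge\sqrt{2/\pi}\,\operatorname{tr}\Gamma_U^{1/2}-2\sqrt{\operatorname{tr}\Gamma_U}\,\big(|U|b_U/2\big)^{1/4}.$$

By two more applications of Cauchy–Schwarz, the subtracted terms sum to at most
$$2\sqrt F\,(|\mathcal I|b/2)^{1/4}\le2(b/S)^{1/4}\sqrt{F|\mathcal I|}.$$
By (24), $2(b/S)^{1/4}\le p/20$ for large $c_1$. Also $\mathbb E\langle\xi,A_U\omega_U\rangle=0$, because $\omega$ does not depend on $\xi$.

Let $v=\sum_{e\le n}\xi_e\phi_e$. Using (27) and then (26),
$$\mathbb E\langle Cv,u\rangle_S=\frac1S\sum_U\mathbb E\langle\xi,A_U(\omega_U'-\omega_U)\rangle\ge\frac p{8S}\sqrt{F|\mathcal I|}\ge\frac{p\sigma\sqrt n}{24}.\tag{28}$$

*Step 5: effect on the centralized estimate.* Since $C^*u=(T+\rho)h$,
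$$\langle Cv,u\rangle_S=\langle Cv,Ch\rangle_S+\rho\langle v,h\rangle_K\le\|Cv\|_S\|Ch\|_S+\frac\rho{\lambda_n}\|\xi\|\,\|h\|_2.\tag{29}$$
We have $\mathbb E\|\xi\|\le\sqrt n$, and Assumption 9 gives $\mathbb E\|Cv\|_S\le\sqrt{Mn}$.

Next, $\|(T+\rho)^{-1}C^*\|\le1/(2\sqrt\rho)$ and $\|u\|_S\le2\|\nu\|_S$. Hence $\|h\|_K\le\sigma/\sqrt{\delta_0\rho}$. By (23) and (25),
$$\|Ch\|_S\le\sqrt{3/2}\,\|h\|_2+\sqrt{\vartheta/2}\,\|h\|_K\le\sqrt6\,\hat{\mathcal B}+\frac{p\sigma}{48\sqrt M}.$$
Take expectations in (29), compare with (28), and divide by $\sqrt n$:
$$\frac{p\sigma}{48}\le\hat{\mathcal B}\Big(\sqrt{6M}+\frac{2\rho}{\lambda_n}\Big).$$
This proves (15) with $c_2=p/(48\sqrt{6M})$. ∎

**Proof of Corollary 11.** With $\rho=\gamma/S$ we have $N(\rho)\asymp S^{1/\beta}$. The conditions on $\rho$ and $N(\rho)$ in Theorem 10 therefore hold for large $S$.

*Lower bound.* Let $n_0=\lfloor c_3(S/\alpha)^{1/\beta}\rfloor$ with $c_3\le1/2$. Since $\alpha\ge S^{1-\beta}$, we have $n_0\le S/2$. For small $c_3$ and $\alpha_0$,
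$$c_2\sigma\frac{\lambda_{n_0}}{\lambda_{n_0}+\rho}\ge\frac{c_2\sigma}2\min\{1,\lambda_{n_0}/\rho\}>\alpha.$$
If $\lceil c_1\kappa B\rceil\le n_0$, Theorem 10 gives $\mathbb P(\hat{\mathcal B}\le\alpha)\le\delta<1-\delta$. This proves the left inequality in (16).

*Upper bound.* Apply (22) with $q_e=\min\{\lambda_e,\lambda_{n+1}\}$. It gives $\sup_xk_n(x)=O(n^{1-\beta})$. So bracket (a) has $\theta=O(n^{-\beta})$ for all locations, and it also reveals $S$.

Choose $n=\lceil c_4(S/\alpha)^{1/\beta}\rceil$, $\eta=\alpha/2$ and $Y=\|f_\mu\|_\infty+\sigma S$. Using $O(1)$ bits per link, the sensors check whether $\max_i|y_i|\le Y$. If not, they output $\hat{\mathcal B}=\infty$. Otherwise they output $(\tilde f_\rho,\varepsilon_\rho)$. For large $c_4$ we have $\theta\le\rho$, so this protocol is certifying by Theorem 7.

By Lemma 12 and Markov's inequality, for large $S$ the following hold together with probability at least $1-\delta$: the check succeeds, $\chi_\rho^2\le2$, and $R_\rho\le\|f_\mu\|_\infty+\sigma\sqrt{3/\delta}$. On this event $\Delta_\rho=O(c_4^{-\beta}\alpha)$. Hence $\varepsilon_\rho\le\alpha$ for large $c_4$.

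Finally, $\ell=O(\log S)$. Summing along the tree therefore uses $O(n\log^2S)$ on-line bits per link. ∎
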